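# N−1 Security Protects Well-Conditioned Power Networks Against Order √m Random Line Outages, up to a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the deterministic N−k criterion guarantees when many lines fail at random. Consider a network with $m$ lines whose AC power flow solution stays well conditioned under partial and complete outages of at most $k$ lines. Let lines fail independently with probability at most $p\le c/\sqrt m$. We prove that, with probability at least $1-Cmp^{k+1}$, the AC equations remain solvable and every line is within a prescribed margin of its state in some N−k contingency. The constants depend only on $k$, the margin, and the conditioning and smoothness bounds. For lossless networks with fixed voltage magnitudes, the hypothesis follows from N−k security at an angle limit below $\pi/2$, comparable susceptances, and short bypasses around outaged lines. In that class, N−1 security implies security up to the margin against almost all sets of $o(\sqrt m)$ simultaneous outages. The order of the risk bound is optimal, and no fixed $k$ improves the scale $\sqrt m$ in the worst case.

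## I. Introduction

Power networks are operated to survive the loss of any one line, or sometimes any $k$ lines. In a large network, however, many lines may be out at once. Suppose that each of $m$ lines fails independently with probability $p$. Read literally, the N−k criterion covers only the event that at most $k$ lines fail. This bounds the risk by order $(mp)^{k+1}$, which says nothing once the expected number of outages is large.

Talkington et al. [1] studied this outage model through the random admittance matrix $Y$. They bounded $\|Y-\mathsf EY\|$ and named the probability of a line overload as a target application. A norm bound does not reach that target, because a single outage already changes $Y$ by order one. We therefore work with the solution of the nonlinear equations, and show that the risk is of order $mp^{k+1}$ in well-conditioned networks.

Earlier work explains why such a gain is plausible. In the DC model, multiple outages obey exact compensation formulas [2], and most pairs of outages interact weakly [3], [4]. The closest result is due to Thacker [5], who bounds the number of strongly coupled DC pairs linearly in the network size, apart from lines that are nearly bridges. For the nonlinear equations, there are computational certificates for outage pairs [6] and for a given lossless topology [7]. Overload probabilities have been bounded under random injections [8], and edge connectivity is known to control the probability of disconnection [9]. We know of no earlier result that derives security against a growing number of random outages from the N−k criterion, even in the DC model.

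*a) Proposed Approach:* In a linear network, reciprocity shows that few outages can strongly affect a given line. We prove a nonlinear version of this fact that needs no light-loading assumption. It assigns to each line a bounded set of influential outages. We then let the lines fail one at a time and show that the other outages have little total effect.

*b) Contributions:*

1. *A risk bound for AC power flow.* Theorem 1 gives the bound $Cmp^{k+1}$ for $p\le c/\sqrt m$, up to a fixed margin. It allows losses and variable voltage magnitudes. Its conditioning hypothesis concerns only outages of at most $k$ lines.
2. *Lossless networks.* Theorem 2 derives that hypothesis from N−k security, comparable susceptances and redundancy, when voltage magnitudes are fixed. It also extends the range to $p\le c/\kappa$, where $\kappa=O(\sqrt m)$ is a sum of transfer factors.
3. *Matching examples.* Theorem 3 shows that both the risk bound and the range of $p$ are optimal up to constants in this class.

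Sections II and III state the bounds, Section IV applies them to contingency counting, and Section V treats sharpness. Section VI records limitations. The longer proofs are in the Appendix.

## II. Bounding the Risk of Uncertain Contingencies

### A. Power flow with outages

Consider $n$ buses and $m$ lines, with parallel lines allowed. Let $u$ collect the unknown angles and voltage magnitudes. The *state* $x_l$ of line $l$ consists of its angle difference and its unknown terminal magnitudes. The real and reactive powers entering its two ends form a smooth function $\phi_l(x_l)$.

Let $z_l\in[0,1]$ be the lost fraction of the admittance of line $l$. The AC power flow equations are the square system

$$
\mathcal B^\top\big[(1-z_l)\phi_l(x_l)\big]_{l\in[m]}+Hu=P,\qquad x=\mathcal Au. \tag{1}
$$

Here $\mathcal B^\top$ adds line flows into bus balances, $P$ contains the fixed injections, and $H$ allows a distributed slack. Shunts are counted as lines that never fail. We use only the form of (1) and the fact that, after padding with zeros, $x_l$ and $\phi_l$ have a common dimension at most four. A set of lines is identified with its indicator vector.

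We write $|\cdot|$ for the Euclidean norm of one block and $\|\cdot\|$ for the Euclidean or operator norm. For a matrix with blocks indexed by lines, $\|K\|_\infty:=\max_l\sum_j\|K_{lj}\|$.

**Definition II.1 (Sensitivity matrix).** For a block-diagonal matrix $W$, let

$$
J_W:=\mathcal B^\top W\mathcal A+H,\qquad K_W:=\mathcal AJ_W^{-1}\mathcal B^\top .
$$

When $W_l=(1-z_l)\phi_l'(x_l)$, the matrix $J_W$ is the power flow Jacobian, and $K_W$ is the AC analogue of the matrix of line-to-line transfer factors.

### B. Assumptions and main result

Fix a contingency list $\mathcal C\subseteq[m]$ and an integer $k\ge1$. Bridges may be left off the list.

**Assumption 1 (Independent outages).** Each line $l\in\mathcal C$ fails independently with probability $p_l\le p$, and no other line fails. The set of failed lines is $S$.

**Assumption 2 (Well-conditioned N−k states).** There are $\Gamma,\beta\ge1$ with the following property. For each $z\in[0,1]^m$ supported on at most $k$ lines of $\mathcal C$, system (1) has a solution $u(z)$, continuous in $z$, such that:

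- with $W_l(z):=(1-z_l)\phi_l'(x_l(z))$, the Jacobian is invertible and $K(z):=K_{W(z)}$ satisfies $\|K(z)\|\le\Gamma$;
- each $\phi_l$ and its first two derivatives are bounded by $\beta$ on the unit ball about $x_l(z)$.

Thus each N−k contingency can be reached by continuation without approaching voltage collapse. Nothing is assumed about larger outage sets.

**Theorem 1 (Risk under N−k conditioning).** Suppose Assumptions 1 and 2 hold, and let $\eta>0$. There are constants $c,C>0$, depending only on $k,\Gamma,\beta,\eta$, and deterministic sets $\mathcal N_l$ of at most $C$ lines, with the following property. If $p\le c/\sqrt m$, then with probability at least

$$
1-Cmp^{k+1},
$$

system (1) with $z=S$ has a solution with invertible Jacobian whose line states $x^S$ satisfy

$$
|S\cap\mathcal N_l|\le k\quad\text{and}\quad\big|x^S_l-x_l(S\cap\mathcal N_l)\big|\le\eta\qquad\text{for every } l. \tag{2}
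$$

Appendices A and B contain the proof. By (2), each line behaves as it does in one of the contingencies already checked. Voltage, angle and flow limits that hold in all N−k contingencies therefore hold after $S$, up to the margin. For $k=1$ the restriction on $p$ can be dropped, since the bound is otherwise vacuous once $C\ge c^{-2}$.

*Remark.* One may take any $\Gamma\ge\max_z\|\mathcal A\|\|\mathcal B\|/\sigma_{\min}(J_{W(z)})$, which involves a standard voltage stability index. The best $\Gamma$ can be much smaller, as the next section shows.

## III. The Lossless and DC Models: Formulation and Bounds

Consider a connected lossless network with fixed voltage magnitudes. Let $A$ be its incidence matrix with the reference column removed. After the outage of a set $T$, the equations are

$$
A^\top\big[\mathbf 1_{l\notin T}\,b_l\sin x_l\big]_l=P,\qquad x=A\theta,\quad\theta\in\mathbb R^{n-1}. \tag{3}
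$$

The DC model replaces $\sin x_l$ by $x_l$. Call $T$ *$\gamma$-secure* if there is a solution with $|x_l|\le\gamma$ for all $l\notin T$. The angles are real numbers, so this is the usual branch with zero winding numbers.

Let $L=A^\top\operatorname{diag}(b)A$, and let $L_T$ be the same matrix with the lines of $T$ removed.

**Assumption 3 (Comparable and redundant lines).** The susceptances satisfy $1\le b_l\le\Lambda$. For some $\rho\in(0,1]$, we have $L_T\succeq\rho L$ for all $T\subseteq\mathcal C$ with $|T|\le k$.

Short bypasses suffice for the second condition. If the ends of each line in $T$ remain joined by a path of at most $\ell$ lines, Cauchy–Schwarz along these paths gives $\rho=1/(1+k\ell\Lambda)$.

**Definition III.1 (Transfer sum).** For $\Theta\ge1$, let

$$
\kappa_\Theta:=\max\big\{\|A(A^\top WA)^{-1}A^\top\|_\infty:\ 0\preceq W\preceq\Theta I,\ \ A^\top WA\succeq A^\top A/\Theta\big\},
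$$

where $W$ is diagonal. This quantity depends only on $\Theta$ and the graph.

**Theorem 2 (Risk under N−k security).** In the lossless or DC model, suppose Assumptions 1 and 3 hold. Let $0<\gamma<\gamma'<\pi/2$, and suppose every $T\subseteq\mathcal C$ with $|T|\le k$ is $\gamma$-secure. There are $\Theta,c,C>0$, depending only on $k,\Lambda,\rho,\gamma,\gamma'$, such that, with $\kappa=\kappa_\Theta$,

$$
\Pr(S\text{ is not }\gamma'\text{-secure})\le Cmp^{k+1}\qquad\text{whenever } p\le c/\kappa . \tag{4}
$$

In the DC model one may instead take $\kappa=\|AL^{-1}A^\top\|_\infty$.

Appendix C contains the proof. The following bounds on $\kappa_\Theta$ are standard; the second is essentially due to Kelner and Maymounkov [10].

**Proposition 1.** Let $m_0\le m$ be the number of lines in the largest biconnected component, $\Delta$ the maximum degree, and $\lambda_2$ the algebraic connectivity of the unweighted graph. Then

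$$
\kappa_\Theta\le\Theta\min\big\{\sqrt{m_0},\ \Delta(2+\log n)/\lambda_2\big\}.
$$

*Proof.* The matrix in Definition III.1 is symmetric and has norm at most $\Theta$. Its entries vanish between different biconnected components. Cauchy–Schwarz gives the first bound.

The ungrounded Laplacian $\bar L$ with weights $W$ has spectral gap at least $\lambda_2/\Theta$. For an incidence vector $v$, this gives $\|e^{-s\bar L}v\|_1\le\min\{2,\sqrt{2n}\,e^{-s\lambda_2/\Theta}\}$. Integrating over $s\ge0$ yields $\|\bar L^+v\|_1\le\Theta(2+\log n)/\lambda_2$. Taking differences across lines costs a factor of at most $\Delta$. ∎

## IV. Application: Counting Insecure N−t Contingencies

**Proposition 2.** Suppose $\mathcal C=[m]$. Under the network hypotheses of Theorem 1, its conclusion holds for all but a fraction

$$
2C\,t^{k+1}/m^k
$$

of the sets of $t\le c\sqrt m$ lines. Under the network hypotheses of Theorem 2, the same expression bounds the fraction of sets of $t\le cm/\kappa$ lines that are not $\gamma'$-secure.

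*Proof.* Take $p_l=t/m$, and let the lines fail in sequence as in Appendix B. By Lemma 5 there, the conclusion holds after every failure in the sequence, except with probability $Cm(t/m)^{k+1}$. The failure order is uniform and independent of $|S|$. Also $\Pr(|S|\ge t)\ge1/2$, because an integer mean of a binomial variable is a median. Dividing by this probability gives the claim. ∎

Fix the parameters of Theorem 2. An N−1 secure network then withstands almost all sets of $o(\sqrt m)$ outages at the limit $\gamma'$. If an N−k secure network in this class is a bounded-degree expander, it withstands almost all sets of $o(m^{k/(k+1)})$ outages.

## V. Sharpness of the Bounds

### A. Matching examples

**Theorem 3 (Sharpness).** Fix $k$ and $0<\gamma<\gamma'<\pi/2$. In both the lossless and DC models, there are planar networks that satisfy the hypotheses of Theorem 2 with $\mathcal C=[m]$, $\Lambda=1$, $\rho=1/(k+1)$ and $p_l=p$, and have the following properties.

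(a) For each $m$ divisible by $k+1$, there is a network with $\kappa_\Theta\le\Theta\sqrt{k+1}$ that has no solution with probability at least $1-\exp(-mp^{k+1}/(k+1))$.

(b) There are a constant $C_1$ and networks with $m\asymp r^2$ lines such that, at $p=C_1/r$, the set $S$ is $\gamma'$-secure with probability tending to zero as $r\to\infty$. The same holds for any number of copies joined at one bus, and these have $\kappa_\Theta=O(\Theta r)$.

Appendix D contains the proof.

### B. Discussion

The examples show two ways to fail. In (a), $k+1$ outages happen to coincide at one place. In (b), many scattered outages each push a little flow onto one corridor. Theorem 2 shows that no mechanism acts sooner, up to constants. In the worst case over its class, the tolerable expected number of outages is therefore of order

$$
\min\{m^{k/(k+1)},\ m/\kappa\}.
$$

For $k=1$ this is always of order $\sqrt m$. For larger fixed $k$, part (b) shows that it can still be of order $\sqrt m$.

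Redundancy cannot be dropped. A lightly loaded ring is N−1 secure, yet any two outages split it. There $\rho=1/m$.

## VI. Conclusions

For well-conditioned networks and $p\le c/\sqrt m$, the N−k criterion bounds the probability of exceeding its limits by a fixed margin by $O(mp^{k+1})$. This improves on the literal reading of the criterion by a factor of order $m^k$, and both orders are optimal.

### A. Limitations and Future Work

*1) Constants:* The proof uses Grönwall's inequality and the sunflower lemma, so its constants are large. The results are scaling laws and are not yet numerical certificates.

*2) Losses:* In a lossy network, $\Gamma$ may grow with the network size, because additional losses must travel to the slack buses. Theorem 1 is uniform only over families in which $\Gamma$ and $\beta$ stay bounded.

*3) Dependence and controls:* Observed outages often cluster [11], whereas ours are independent. Generator reactive limits and other discrete controls are not modeled.

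## Appendix

### A. Nonlinear reciprocity

Since blocks have dimension at most four, every block matrix satisfies

$$
\sum_j\|K_{lj}\|^2\le4\|K\|^2,\qquad\|K\|_\infty\le2\sqrt m\,\|K\|. \tag{5}
$$

Suppose $J_W$ is invertible and $D$ is block diagonal. Then $J_{W+D}$ is invertible if and only if $I+K_WD$ is, and in that case

$$
\begin{gathered}
K_{W+D}=(I+K_WD)^{-1}K_W,\qquad (I+K_WD)^{-1}=I-K_{W+D}D,\\
K_W-K_{W+D}=K_WDK_{W+D}=K_{W+D}DK_W .
\end{gathered} \tag{6}
$$

In particular, $\|K_W\|\|D\|\le1/2$ implies $\|K_{W+D}\|\le2\|K_W\|$.

**Definition A.1 (Regular family).** Let $\mathcal F$ be a collection of sets of at most $k+1$ lines, closed under taking subsets. Let $\mathcal Z$ be the union of the cubes $[0,1]^T$ over $T\in\mathcal F$. Consider a family $(x(z),W(z))_{z\in\mathcal Z}$ and put $K(z)=K_{W(z)}$.

The family is *$\sigma$-regular* if there are sets $\Omega_h$ of at most $\sigma$ lines, with each line in at most $\sigma$ of them, such that the following hold on each cube.

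- (R1) The map $x$ is $C^1$, $\|K(z)\|\le\sigma$, and $\partial_hx(z)=K(z)g_h(z)$, where $g_h$ is supported on $\Omega_h$ and $\|g_h\|\le\sigma$.
- (R2) $\|W_l(z)-W_l(z')\|\le\sigma|x_l(z)-x_l(z')|+\sigma\sum_{h:\,l\in\Omega_h}|z_h-z_h'|$.

Condition (R1) says that one outage strongly affects few lines. The next lemma gives the converse.

**Lemma 1.** For a $\sigma$-regular family, the following hold with $C=C(\sigma,k)$.

(a) Let $z^0$ and $z^i=z^0+\zeta^i$ lie in $\mathcal Z$, where the vectors $\zeta^i\ge0$ have pairwise disjoint supports. Then, for every line $l$,

$$
\begin{gathered}
\sum_i|x_l(z^i)-x_l(z^0)|^2\le C,\qquad\sum_i\|W_l(z^i)-W_l(z^0)\|^2\le C,\\
\sum_i|x_l(z^i)-x_l(z^0)|\le C\|K(z^0)\|_\infty .
\end{gathered}
$$

(b) For $\delta>0$, the matrix with entries $\sup_z|\partial_hx_l(z)|$ has at most $M(\sigma,k,\delta)$ entries above $\delta$ in each row and column. The supremum is over all cubes $[0,1]^T$ with $h\in T\in\mathcal F$, and is zero if there are none.

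*Proof.* (a) Write $K^0=K(z^0)$. For $s\in[0,1]$, put

$$
y^i=x(z^0+s\zeta^i)-x(z^0),\quad D^i=W(z^0+s\zeta^i)-W(z^0),\quad g^i=\sum_h\zeta^i_h\,g_h(z^0+s\zeta^i).
$$

By (R1), $\dot y^i=K(z^0+s\zeta^i)g^i$, so $\|g^i\|,\|\dot y^i\|\le C$. By (6),

$$
\dot y^i=K^0\big(g^i-D^i\dot y^i\big). \tag{7}
$$

Let $U(s)$ be the matrix with columns $y^i$. Then $\sum_i|y^i_j|^2\le4\|U\|^2$ for each line $j$. Condition (R2) and disjointness give

$$
\Big(\sum_i\|D^i_j\|^2\Big)^{1/2}\le2\sigma\|U\|+\sigma^2 . \tag{8}
$$

Let $\xi$ be a unit vector. Each line lies in the support of at most $\sigma$ of the $g^i$, so $\|\sum_i\xi_ig^i\|\le C$. As in the classical bound for Hadamard products [12], Cauchy–Schwarz gives

$$
\Big\|\sum_i\xi_iD^i\dot y^i\Big\|^2\le\sum_j\Big(\sum_i\|D^i_j\|^2\Big)\Big(\sum_i\xi_i^2|\dot y^i_j|^2\Big)\le C(1+\|U\|)^2 .
$$

The last step uses (8) and the bound on each individual $\|\dot y^i\|$. Hence (7) yields the linear inequality $\|\dot U\|\le C(1+\|U\|)$. Since $U(0)=0$, Grönwall's inequality gives $\|U\|,\|\dot U\|\le C$ on $[0,1]$. With (8), this proves the first two claims.

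These bounds also give $\sum_i|g^i_j-D^i_j\dot y^i_j|\le C$ for every $j$. By (7), $\sum_i|\dot y^i_l|\le C\|K^0\|_\infty$. Integration proves the third claim.

(b) By (R1), $|\partial_hx_l|\le\sigma^2\max_{j\in\Omega_h}\|K_{lj}\|$. It therefore suffices to prove the claim for the matrix with entries $\sup_z\|K(z)_{lj}\|$.

Fix $l$, and suppose $\|K(z^i)_{lj_i}\|>\delta$ for many distinct lines $j_i$. The sunflower lemma [13] states that any sufficiently long sequence of sets of size at most $k+1$ has a subsequence, of any prescribed length, whose pairwise intersections all equal one set $T_0$. The required length depends only on $k$ and the prescribed length. Apply this to the supports of the $z^i$.

By (R1), (R2) and (6), the map $K$ is $C$-Lipschitz on each cube. Divide $[0,1]^{T_0}$ into a bounded number of small cells, and keep the indices whose restrictions to $T_0$ lie in the most popular cell. Replace those restrictions by one point $z^0$ of that cell. For small enough cells we now have $z^i=z^0+\zeta^i$, with disjointly supported $\zeta^i\ge0$, and $\|K(z^i)_{lj_i}\|>\delta/2$.

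Put $D^i=W(z^i)-W(z^0)$. By (6),

$$
\delta/2<\|K^0_{lj_i}\|+\sigma\|K^0_{l\,\cdot}D^i\| .
$$

By (5) and part (a),

$$
\sum_i\|K^0_{lj_i}\|^2\le4\sigma^2,\qquad\sum_i\|K^0_{l\,\cdot}D^i\|^2\le\sum_j\|K^0_{lj}\|^2\sum_i\|D^i_j\|^2\le C .
$$

At most $C/\delta^2$ indices were therefore kept, which bounds the original number in terms of $\sigma,k,\delta$. For columns, use the other factorization in (6). ∎

### B. Proof of Theorem 1

We may assume $p\le1/2$ and $mp^{k+1}\le1$. Give each $h\in\mathcal C$ an independent exponential failure time $\tau_h$ of rate $\lambda_h=-\log(1-p_h)\le2p$. Let $S_\tau=\{h:\tau_h\le\tau\}$, so that $S_1$ has the law of $S$. We use a tail bound of Bennett–Freedman type [14].

**Lemma 2.** Let $\omega_h(\tau)\in[0,\delta]$ be predictable weights with $\sum_h\omega_h\le V_1$ and $\sum_h\omega_h^2\le V_2$ at all times. Put $X=\sum_{h\in S_1}\omega_h(\tau_h)$. If $4pV_1\le w$, then

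$$
\Pr(X>w)\le e^{2V_2/\delta^2}p^{w/(2\delta)} .
$$

*Proof.* Let $\vartheta=\delta^{-1}\log(1/p)$. The function $(e^y-1-y)/y^2$ is increasing, so $e^{\vartheta\omega}-1\le\vartheta\omega+\omega^2/(\delta^2p)$ on $[0,\delta]$. The exponential martingale of the failure process gives

$$
\mathsf E\exp\Big(\vartheta X-\int_0^1\sum_{h\notin S_{\tau-}}\lambda_h\big(e^{\vartheta\omega_h(\tau)}-1\big)\,d\tau\Big)=1 .
$$

Hence $\mathsf Ee^{\vartheta X}\le\exp(2pV_1\vartheta+2V_2/\delta^2)$. Apply Markov's inequality. ∎

Fix $\varepsilon\le\min\{\eta,1/2\}$, small enough in terms of $\Gamma$ and $\beta$ for the estimates below. The constants $c,C,M,M',\sigma$ may depend on $k,\Gamma,\beta,\varepsilon$. The constants $\Gamma_1,\Gamma_2$ depend only on $\Gamma,\beta$. Write $K=K(0)$.

**Step 1: Neighborhoods.** By the implicit function theorem, the family in Assumption 2 is regular, with $\Omega_h=\{h\}$, $g_h=\phi_h(x_h)$ and parameter $\max\{\Gamma,2\beta\}$. Define

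$$
\mathcal N_l=\{l\}\cup\Big\{h:\sup_z|\partial_hx_l(z)|>\frac{\varepsilon}{2k}\Big\}.
$$

From now on, let $\Omega_h=\{l:h\in\mathcal N_l\}$ and $\Omega_T=\bigcup_{h\in T}\Omega_h$. By Lemma 1(b), all $\mathcal N_l$ and $\Omega_h$ have size at most a constant $M$.

Whenever $z$ is supported in $\mathcal C$ and has at most $k$ nonzero entries in each $\mathcal N_l$, define the *local predictions*

$$
a_l(z)=x_l(z\mathbf 1_{\mathcal N_l}),\qquad\hat W_l(z)=(1-z_l)\phi_l'(a_l(z)).
$$

Changing one coordinate at a time shows that

$$
|x_l(z)-a_l(z)|\le\varepsilon/2\qquad\text{if } z \text{ has at most } k \text{ nonzero entries.} \tag{9}
$$

**Step 2: Scattered outages.** Let $\delta_0=\varepsilon/(4M(k+1))$. Join distinct $h,h'\in\mathcal C$ in an *interaction graph* if there are $j\in\Omega_h$ and $j'\in\Omega_{h'}$ with $j=j'$ or $\max\{\|K_{jj'}\|,\|K_{j'j}\|\}>\delta_0$. By (5), this graph has degree at most $C$.

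Let $\check K_{jj'}$ equal $\|K_{jj'}\|$ if this is at most $\delta_0$, and zero otherwise. Let $\mathcal G$ consist of the sets $S\subseteq\mathcal C$ such that:

- (G1) every component of the interaction graph induced on $S$ has at most $k$ lines;
- (G2) for every $j$, $\ \sum_{h\in S}\sum_{j'\in\Omega_h}(\check K_{jj'}+\check K_{j'j})\le\varepsilon$.

The collection $\mathcal G$ is closed under taking subsets. The lines of $\mathcal N_l\cap\mathcal C$ are pairwise adjacent, so (G1) implies $|S\cap\mathcal N_l|\le k$.

**Lemma 3.** (a) If $\kappa\ge\max\{\|K\|_\infty,\|K^\top\|_\infty\}$ and $p\kappa\le c$, then $\Pr(S_1\notin\mathcal G)\le Cmp^{k+1}$.

(b) If $S\in\mathcal G$ and $z\in[0,1]^S$, then $J_{\hat W(z)}$ is invertible and $\|K_{\hat W(z)}\|\le\Gamma_2$.

*Proof.* (a) A graph of bounded degree has at most $Cm$ connected sets of $k+1$ vertices. Hence (G1) fails with probability at most $Cmp^{k+1}$.

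For (G2), fix $j$ and apply Lemma 2 with the inner sums as weights. They satisfy its hypotheses with $\delta=2M\delta_0$, $V_1=2M\kappa$, $V_2=16M^2\Gamma^2$ and $w=\varepsilon$. The resulting probability is at most $Cp^{k+1}$. Sum over $j$.

(b) Let $T$ range over the components of $S$. The sets $\Omega_T$ are disjoint. Put $D=\hat W(z)-W(0)$, so that $\|D\|\le2\beta$. Then $D=\sum_TD_T$, where $D_T=\hat W(z\mathbf 1_T)-W(0)$ is supported on $\Omega_T$.

By (9), $\|\hat W(z\mathbf 1_T)-W(z\mathbf 1_T)\|\le\beta\varepsilon/2$. For small $\varepsilon$, Assumption 2 and (6) give $\|K_{\hat W(z\mathbf 1_T)}\|\le2\Gamma$, and then

$$
\|(I+KD_T)^{-1}\|\le\Gamma_1:=1+4\Gamma\beta .
$$

The matrix $I+KD_T$ is block triangular with respect to $\Omega_T$ and its complement. Its diagonal block $I+K_{\Omega_T\Omega_T}D_T$ therefore also has an inverse of norm at most $\Gamma_1$.

Let $\Omega=\Omega_S$. The entries of $K$ between different sets $\Omega_T$ have norm at most $\delta_0$. By (G2) and the Schur test, they form a matrix of norm at most $\varepsilon$. If $4\beta\varepsilon\Gamma_1\le1$, it follows that $\|(I+K_{\Omega\Omega}D)^{-1}\|\le2\Gamma_1$. Block triangularity now gives

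$$
\|(I+KD)^{-1}\|\le1+2\Gamma_1(1+2\Gamma\beta).
$$

By (6), we may take $\Gamma_2$ to be $\Gamma$ times this bound. ∎

**Step 3: A system that is always solvable.** We cut off the nonlinearity away from the local predictions. Fix a smooth function $\chi$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Define

$$
\begin{aligned}
R_l(x;a)&=\phi_l(x)-\phi_l(a)-\phi_l'(a)(x-a),\\
\tilde\phi_l(x;a)&=\phi_l(a)+\phi_l'(a)(x-a)+\chi(|x-a|/\varepsilon)\,R_l(x;a).
\end{aligned}
$$

At $a=a_l(z)$ and for all $x$, Taylor's theorem gives

$$
\begin{gathered}
\|\partial_x\tilde\phi_l-\phi_l'(a)\|\le C_\chi\beta\varepsilon,\qquad\|\partial_a\tilde\phi_l\|\le C(1+|x-a|),\\
\|\partial_x^2\tilde\phi_l\|+\|\partial_a\partial_x\tilde\phi_l\|\le C,
\end{gathered} \tag{10}
$$

where $C_\chi$ is an absolute constant. The *modified system* is (1) with $\phi_l(x_l)$ replaced by $\tilde\phi_l(x_l;a_l(z))$.

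Suppose the support of $z$ lies in $\mathcal G$. By Lemma 3(b), the modified system is equivalent to a fixed-point equation

$$
x=\text{const}-K_{\hat W(z)}\big[(1-z_l)\,\chi(|x_l-a_l|/\varepsilon)\,R_l(x_l;a_l)\big]_l .
$$

This is a contraction once $C_\chi\beta\varepsilon\Gamma_2\le1/2$. Let $\tilde x(z)$ be its unique solution, and put $\tilde W_l=(1-z_l)\partial_x\tilde\phi_l$ at that solution. By (6), the Jacobian is invertible and $\tilde K(z):=K_{\tilde W(z)}$ has norm at most $2\Gamma_2$. In particular, $\tilde x$ is $C^1$ on each cube.

By (9), the true N−k solutions also solve the modified system. Uniqueness gives

$$
\tilde x(T)=x(T)\qquad\text{for } T\in\mathcal G,\ |T|\le k. \tag{11}
$$

Let $d(z)=\max_l|\tilde x_l(z)-a_l(z)|$. Call $S$ *tracked* if $S\in\mathcal G$ and $d(S)\le\varepsilon$. The empty set is tracked. At a tracked set the cutoff is inactive, so $\tilde x(S)$ solves (1), has an invertible Jacobian, and satisfies (2).

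**Lemma 4.** Let $S$ be tracked, and let

$$
\mathcal F_S=\{T\subseteq\mathcal C\setminus S:\ |T|\le k+1,\ S\cup T\in\mathcal G\}.
$$

The family $\zeta\mapsto(\tilde x(S+\zeta),\tilde W(S+\zeta))$ over $\mathcal F_S$ is $\sigma$-regular, with $\sigma$ independent of $S$.

*Proof.* Differentiating the modified system gives $\partial_h\tilde x=\tilde Kg_h$. The block $l$ of $g_h$ is

$$
-\partial_{z_h}\big[(1-z_l)\tilde\phi_l(x_l;a_l(z))\big],
$$

taken at fixed $x_l=\tilde x_l$. It vanishes unless $l\in\Omega_h$. Since $|\partial_ha_l|\le\Gamma\beta$, (10) gives $\|g_h\|\le C(1+d)$.

Along the segment from $S$ to $S+\zeta$, the function $d$ therefore grows at rate at most $C(1+d)$. It starts at most at $\varepsilon$, so Grönwall's inequality gives $d\le C$. This proves (R1). Condition (R2) follows from (10) and the same bound on $\partial_ha_l$. ∎

**Step 4: Following the outages.**

**Lemma 5.** Let $\kappa\ge1$ bound $\|K\|_\infty$, $\|K^\top\|_\infty$, and $\|\tilde K(S)\|_\infty$ for all $S\in\mathcal G$. If $p\kappa\le c$, then with probability at least $1-Cmp^{k+1}$, the set $S_\tau$ is tracked for every $\tau\le1$.

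*Proof.* Let $\tau_*$ be the first time at which $S_\tau$ is not tracked, and put $\delta=\varepsilon/(4(k+1)^2)$. Call $h$ *pivotal* for $l$ at a tracked set $S$ if $h\in\mathcal N_l$, or if $\sup|\partial_h\tilde x_l|>\delta$ in the family of Lemma 4. By Lemma 1(b), at most $M'$ lines are pivotal for $l$ at $S$.

Let $T_l$ consist of the lines $h$ with $\tau_h\le\min\{\tau_*,1\}$ that are pivotal for $l$ at $S_{\tau_h-}$. Such failures arrive at rate at most $2pM'$. Comparison with a Poisson process gives

$$
\Pr(|T_l|>k)\le(2pM')^{k+1}. \tag{12}
$$

Next, fix a deterministic set $T\subseteq\mathcal C$ with $|T|\le k$. For $\tau\le\tau_*$, write $S'=S_{\tau-}$ and define

$$
\omega_h(\tau)=\big|\tilde x_l(S'\cup T\cup\{h\})-\tilde x_l(S'\cup T)\big|
$$

if $h\notin S'\cup T$, $S'\cup T\cup\{h\}\in\mathcal G$, and $h$ is not pivotal for $l$ at $S'$. In all other cases, including $\tau>\tau_*$, put $\omega_h(\tau)=0$.

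These weights are predictable and at most $\delta$. Apply Lemma 1(a) to the family of Lemma 4 at $S'$, with $z^0=T\setminus S'$ and single lines as increments. It gives $\sum_h\omega_h^2\le C$ and $\sum_h\omega_h\le C\kappa$. By Lemma 2, the sum $X_{l,T}=\sum_{h\in S_1}\omega_h(\tau_h)$ satisfies

$$
\Pr(X_{l,T}>\varepsilon/2)\le Cp^{(k+1)^2}. \tag{13}
$$

There are at most $(2m)^k\le2^kp^{-k(k+1)}$ choices of $T$. Take a union bound over $l$ and $T$ in (12) and (13), and use Lemma 3(a). Except with probability $Cmp^{k+1}$,

$$
S_1\in\mathcal G,\qquad|T_l|\le k,\qquad X_{l,T}\le\varepsilon/2\qquad\text{for all } l \text{ and } T.
$$

On this event, suppose that $\tau_*\le1$, and put $S_*=S_{\tau_*}\in\mathcal G$. Fix $l$ and follow $\tilde x_l(S_\tau\cup T_l)$ as $\tau$ runs from $0$ to $\tau_*$. All these sets lie in $\mathcal G$. The value starts at $x_l(T_l)$, by (11), and ends at $\tilde x_l(S_*)$. It changes only at non-pivotal failures. Hence

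$$
|\tilde x_l(S_*)-x_l(T_l)|\le X_{l,T_l}\le\varepsilon/2 .
$$

Every line of $\mathcal N_l$ is pivotal, so $T_l\cap\mathcal N_l=S_*\cap\mathcal N_l$. Thus $a_l(S_*)=a_l(T_l)$, which is within $\varepsilon/2$ of $x_l(T_l)$ by (9). It follows that $d(S_*)\le\varepsilon$, so $S_*$ is tracked. This contradicts the definition of $\tau_*$. ∎

By (5), Lemma 5 applies with $\kappa=4\Gamma_2\sqrt m$. This proves Theorem 1. ∎

### C. Proof of Theorem 2

We extend the sine monotonically, in the spirit of convex formulations of lossless power flow such as [7]. Put $\mu=\frac12\cos\gamma'$. Choose a smooth odd function $\varphi$ that equals $\sin$ on $[-\gamma',\gamma']$ and satisfies $\mu\le\varphi'\le1$ and $|\varphi''|\le1$. In the DC model, take $\varphi(x)=x$. Consider (1) with $\mathcal A=\mathcal B=A$, $H=0$ and $\phi_l=b_l\varphi$.

Let $z$ be supported on $T\subseteq\mathcal C$ with $|T|\le k$. At every point, the Jacobian satisfies

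$$
J\succeq\mu L_T\succeq\mu\rho A^\top A .
$$

The system is thus the stationarity condition of a strongly convex function. It has a unique solution, continuous in $z$, and $\|K(z)\|\le\Gamma:=1/(\mu\rho)$. Since $|\phi_h(x_h)|\le\Lambda|x_h|$, Grönwall's inequality along the segment from $0$ to $z$ gives

$$
\max_l|x_l(z)|\le e^{k\Lambda\Gamma}\max_l|x_l(0)|. \tag{14}
$$

By uniqueness, $x(T)$ is the given $\gamma$-secure solution. In particular, $\max_l|x_l(0)|\le\gamma$, so (14) supplies a constant $\beta$. Assumption 2 therefore holds.

Apply Appendix B with $\eta=\gamma'-\gamma$. If $S$ is tracked and $l\notin S$, then $l$ is also in service in the contingency $S\cap\mathcal N_l$. By (2), $|x^S_l|\le\gamma'$. The extension agrees with the original line law on this interval, so $S$ is $\gamma'$-secure.

It remains to choose $\kappa$ in Lemma 5. Take $\varepsilon$ small enough that $C_\chi\beta\varepsilon\le\mu$. Then (10) gives $0\le\tilde W_l\le2\Lambda$. The bound $\|\tilde K\|\le2\Gamma_2$ means that $A^\top\tilde WA\succeq A^\top A/(2\Gamma_2)$. The matrix $K=\tilde K(0)$ is symmetric. Hence $\kappa_\Theta$ is admissible for $\Theta=2\max\{\Lambda,\Gamma_2\}$, which proves (4).

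In the DC model the remainders $R_l$ vanish. For $S\in\mathcal G$ and $D=-\operatorname{diag}(b_l)_{l\in S}$, we have

$$
\tilde K(S)=K-K_{\cdot S}\,D\,(I+K_{SS}D)^{-1}K_{S\,\cdot} .
$$

As in Lemma 3(b), the diagonal block of $I+K_{SS}D$ on each component of $S$ has an inverse of norm at most $\Gamma_1$. That inverse has $\infty$-norm at most $\sqrt k\,\Gamma_1$. By (G2), the remaining entries have $\infty$-norm at most $2\beta\varepsilon$. Taking $\varepsilon\le1/(4\beta\sqrt k\,\Gamma_1)$ gives $\|(I+K_{SS}D)^{-1}\|_\infty\le2\sqrt k\,\Gamma_1$.

Finally, splitting entries at $\delta_0$ gives $\|K_{\cdot S}\|_\infty\le\varepsilon+\Gamma^2/\delta_0$. Thus $\|\tilde K(S)\|_\infty\le C\|K\|_\infty$, where $K=AL^{-1}A^\top$. ∎

### D. Proof of Theorem 3

A *bundle* is a set of parallel lines of unit susceptance. The claims about $\kappa_\Theta$ follow from Proposition 1.

(a) Take a chain of $m/(k+1)$ bundles of $k+1$ lines, and send power $\sin\gamma$ from one end to the other. Any $k$ outages leave a line in each bundle, so the hypotheses hold. There is no solution if a whole bundle fails. This has probability $1-(1-p^{k+1})^{m/(k+1)}$.

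(b) We adapt the parallel-paths graph, a standard example of a nonlocal electrical flow [15]. Let $q=3k$. Join two terminals by a *direct* bundle of $q$ lines and by $r$ internally disjoint paths. Each path has $2r$ bundles whose sizes alternate between $q$ and $2q$. Then $m=q+3qr^2$, and Assumption 3 holds with $\rho=2/3$.

Orient all bundles from the first terminal to the second. Choose the injections that produce angle $0$ on the direct bundle, $\alpha$ on the other bundles of size $q$, and $-\alpha$ on those of size $2q$. The derivation of (14) did not use security. Hence, for a small constant $\alpha>0$, every set of at most $k$ outages is $\gamma$-secure.

Let $p=C_1/r$. The probability that some bundle fails entirely is $O(r^2p^3)\to0$. In the definitions that follow, treat any such bundle as intact.

By flow conservation, all bundles on path $i$ change their flow by the same amount $I_i$. A bundle of size $q'$ and base angle $\alpha'$ that has lost $f$ lines then has angle

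$$
\varphi^{-1}\Big(\frac{q'\varphi(\alpha')+I_i}{q'-f}\Big),
$$

with $\varphi$ as in Appendix C. Let $\Phi_i(I_i)$ be the sum of these angles along the path. Then $r/q\le\Phi_i'\le2r/\mu$.

The variables $Z_i=\Phi_i(0)$ are independent and identically distributed. Each is a sum of $2r$ independent bounded angle changes, each nonzero with probability $O(p)$. Therefore $\operatorname{var}Z_i=O(C_1)$ and $\mathsf EZ_i=\nu C_1+o(1)$, where

$$
\nu=\alpha\Big(\frac q{q-1}-\frac{2q}{2q-1}\Big)+O(\alpha^3).
$$

Fix $\alpha$ small enough that $\nu>0$.

Suppose no bundle fails entirely and a $\gamma'$-secure solution exists. The angle $x_0$ of the direct bundle satisfies $|x_0|<2$, and $\Phi_i(I_i)=x_0$ for every $i$. Put $\psi(y)=\frac\mu2y^+-qy^-$, an increasing Lipschitz function. The bounds on $\Phi_i'$ give $-I_i\ge\psi(Z_i-2)/r$. The direct bundle carries the flow $-\sum_iI_i$, which is less than $2q$. Hence

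$$
\frac1r\sum_{i=1}^r\psi(Z_i-2)<2q. \tag{15}
$$

On the other hand, when $\mathsf EZ_i\ge2$,

$$
\mathsf E\,\psi(Z_i-2)\ge\tfrac\mu2(\mathsf EZ_i-2)-q\sqrt{\operatorname{var}Z_i}.
$$

For a large constant $C_1$ and all large $r$, this exceeds $2q+1$. By Chebyshev's inequality, the probability of (15) tends to zero.

Copies joined at one bus exchange no flow, because each has balanced injections. The joined network is insecure whenever its first copy is. ∎
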